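# Semantic Equivalence from Approximate Bisimulations of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient of a neural network by a δ-bisimulation deviates from the network by $O(\delta)$. We ask how much must be added to the quotient to remove this deviation. Consider a network with $d$ inputs, $m$ outputs and $h$ hidden layers, each partitioned into at most $q$ groups. For ReLU, we construct a reduced network of size $O(dmq^h)$ that is *exactly* equal to the given one, except near the switching surfaces of the quotient. For smooth activation functions, we obtain a uniform deviation of $O(\delta^{r+1})$ with size $O(q^{r(h-1)+1})$, for fixed $d,m,h,r$. Neither size depends on δ or on the width of the given network. We prove that both are optimal up to constant factors, for ReLU and tanh respectively, even among networks of arbitrary depth.

## 1 Introduction

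A reduced neural network can stand in for a large one in formal analysis only to the extent that their outputs agree. Prabhakar [1] introduced two reductions with guarantees of this kind. A bisimulation groups nodes that have equal activation functions, biases and pre-sums, and its quotient is equivalent to the given network. A δ-bisimulation lets biases and pre-sums differ by δ. It can merge many more nodes, but its quotients are only close to the given network, with a deviation linear in δ.

We ask whether this loss is necessary. *Does an approximate bisimulation with few groups already imply that a small network computes the exact output on most inputs?* More generally, we ask what size is needed for each order of accuracy in δ.

Our first result is a *corrected quotient*. It keeps the quotient and adds to each group a few nodes, called probes, that track how the group departs from its representative. Wherever the activation functions are locally affine, the probes recover the output exactly. For a non-degenerate ReLU quotient, this covers all inputs outside a set of volume $O(\delta)$. The size is $O(dmq^h)$, however wide the given network is. In particular, for two hidden layers and fixed $d,m$, it has the same order $q^2$ as the size of a fully connected quotient.

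Next, we consider smooth activation functions. The corrected quotient then has deviation $O(\delta^2)$ on the whole domain, and each further power of δ costs a factor $q^{h-1}$ in size.

Finally, we prove two kinds of optimality. For every network, the corrected quotient is within one node per group of the smallest reduction that works for all activation functions. In the worst case, our size bounds are tight against arbitrary networks. For ReLU, any deviation $o(\delta)$ on half of the inputs already requires size $\Omega(dmq^h)$. For tanh, any deviation $o(\delta^r)$ requires size $\Omega(q^{r(h-1)+1})$.

*Related work.* Merging of nodes has also been studied through clustering [2] and through exact and approximate fibrations [3]. Chau, Křetínský and Mohr [4] replace nodes by linear combinations of others. Serra, Kumar and Ramalingam [5] compress ReLU networks losslessly, using linear dependence among nodes whose phase is constant on the whole domain. Our groups may change phase. Plate et al. [6] merge pairs of nodes whose phases mostly agree on a sample, and estimate the resulting error empirically.

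Width-independent compression is known for dense networks [7], and Wang, Wang and Ziyin [8] obtain width $O(\log^d(1/\varepsilon))$ for error $\varepsilon$ under analyticity assumptions that exclude ReLU. These results need no bisimulation, but their size bounds grow as the error shrinks. Given a δ-bisimulation, we obtain exactness, or any fixed power of δ, at a size independent of δ. For one hidden layer, our smooth construction is a form of moment matching, as in [9].

Several of our tools are classical. The rank arguments come from the minimization of weighted automata [10] and of algebraic branching programs [11]. Extracting derivatives of an activation function by finite differences is standard [12]. The ReLU lower bound starts from the sawtooth network of [13].

## 2 Preliminaries

We write $\|\cdot\|$ for the infinity norm and $\mathbf 1$ for an all-ones column vector. Scalar functions act on vectors entrywise. If $\sigma$ is $s$ times continuously differentiable on an interval containing all the arguments below, repeated integration gives

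$$\sum_{J\subseteq\{1,\dots,s\}}(-1)^{s-|J|}\sigma\Big(z+\sum_{l\in J}w_l\Big)=w_1\cdots w_s\int_{[0,1]^s}\sigma^{(s)}\Big(z+\sum_l t_lw_l\Big)\,dt.\tag{1}$$

The following two facts are used only in Section 7.

*Definable sets.* We call a set or function *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. Examples are ReLU, leaky ReLU, tanh, sigmoid and softplus. This structure is o-minimal [14]. Hence the closure of the image of a definable map $\mathbb R^a\to\mathbb R^b$ has dimension at most $a$, and has measure zero if $a<b$ [15, Chapter 4].

*Ax's theorem* [16]. If $f_1,\dots,f_n\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t)(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb C(t)$.

## 3 Neural Networks and δ-Bisimulations

A neural network $\mathcal N$ has layers $0,\dots,h+1$, where $h\ge1$. Layer $0$ has $d$ nodes and layer $h+1$ has $m$ nodes. Each non-input node applies its activation function to its *pre-activation*, which is an affine function of the previous layer. We take the output activations to be the identity, since others can be applied afterwards. We write $\mathcal N(x)$ for the output on input $x$. The *size* of a network is its number of edges plus its number of non-input nodes.

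A partition $\mathcal P=\{\mathcal P_i\}$ divides each layer into groups. Input and output groups are singletons, and $q\ge2$ bounds the number of groups in each hidden layer. For $C\in\mathcal P_i$, the index $D$ in a sum ranges over $\mathcal P_{i-1}$. Let $W_{CD}$ be the $|C|\times|D|$ matrix of weights from $D$ to $C$. Let $b_C,z_C,v_C$ be the vectors of biases, pre-activations and values of $C$, so that

$$z_C=\sum_D W_{CD}v_D+b_C.$$

The entries of $W_{CD}\mathbf 1$ are the *pre-sums* of the nodes of $C$ with respect to $D$.

**Definition 1 ([1]).** The partition $\mathcal P$ is a *δ-bisimulation* if, for every non-input group $C$, its nodes share an activation function $\sigma_C$, any two entries of $b_C$ differ by at most δ, and the same holds for each $W_{CD}\mathbf 1$. A *quotient* $\widehat{\mathcal N}$ has one node for each group $C$, with activation function $\sigma_C$, a bias $\hat b_C$ chosen among the entries of $b_C$, and weights $\widehat W_{CD}$ chosen among the entries of $W_{CD}\mathbf 1$.

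We fix $\mathcal N$, a δ-bisimulation $\mathcal P$ and a quotient $\widehat{\mathcal N}$ until Section 7. The pre-activations and values of the quotient are scalar functions of the input, denoted $\hat z_C$ and $\hat v_C$. Quotienting discards the *defects*

$$\Delta_{CD}=W_{CD}\mathbf 1-\widehat W_{CD}\mathbf 1,\qquad \beta_C=b_C-\hat b_C\mathbf 1 .$$

These vectors have norm at most δ and vanish at the outputs. We define

$$y_C=z_C-\hat z_C\mathbf 1,\qquad p_C=\sum_D\Delta_{CD}\hat v_D+\beta_C,\qquad \partial_C(w)=\sigma_C(\hat z_C\mathbf 1+w)-\hat v_C\mathbf 1 .$$

We call $y_C$ the *deviation* of $C$. For input groups, $y_C$ and $\partial_C$ are zero. The deviations of the outputs are the coordinates of $\mathcal N(x)-\widehat{\mathcal N}(x)$.

Inputs range over a bounded set $X$. Let $V$ bound $\sum_{D\in\mathcal P_i}|\hat v_D|$ on $X$ for all $i\le h$, so that $\|p_C\|\le(V+1)\delta$. Let $B$ bound the sum of the absolute incoming weights of every node of $\mathcal N$. The bound in the next lemma is a variant of [1, Theorem 2].

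**Lemma 1.** *For every non-input group $C$,*

$$y_C=\sum_D W_{CD}\,\partial_D(y_D)+p_C.\tag{2}$$

*Suppose that the activation functions are $L$-Lipschitz, and put $a=LB$ and $\gamma=(V+1)\delta\sum_{j=0}^{h-1}a^j$. Then, on $X$, we have $\|y_C\|\le\gamma$ for hidden $C$, and $\|\mathcal N-\widehat{\mathcal N}\|\le a\gamma$.*

*Proof.* Substituting $v_D=\hat v_D\mathbf 1+\partial_D(y_D)$ into the expression for $z_C$ gives (2). By (2), the largest deviation in a layer is at most $a$ times that in the previous layer, plus $(V+1)\delta$. The second term is absent at the outputs. ∎

## 4 Corrected Quotients and Semantic Equivalence

Where the activation functions are affine, $\partial_D$ multiplies all of $y_D$ by one scalar. The scalar depends on the input, but multiplication by it preserves every subspace. Hence it suffices to track the directions that can be reached from the defects and observed at the outputs.

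**Definition 2.** The *reachable space* $R_C$ of column vectors and the *observable space* $O_C$ of row vectors are given by $R_C=\{0\}$ at the inputs, $O_C=\mathbb R$ at the outputs, and otherwise, for $C\in\mathcal P_i$,

$$R_C=\operatorname{span}\big(\{\beta_C\}\cup\{\Delta_{CD}\}_D\big)+\sum_D W_{CD}R_D,\qquad O_C=\sum_{C'\in\mathcal P_{i+1}}O_{C'}W_{C'C}.$$

The *rank* $\rho_C$ of a hidden group is the dimension of the space of functionals obtained by restricting $O_C$ to $R_C$.

For hidden $C$, choose a $\rho_C\times|C|$ matrix $\Phi_C$ whose rows lie in $O_C$, have $\ell_1$-norm at most $1/2$, and restrict to a basis of this space. For outputs let $\Phi_C=(1)$. For inputs let $\Phi_C$ have no rows. The rows of $\Phi_CW_{CD}$ lie in $O_D$, so there are matrices $T_{CD}$ such that

$$\Phi_CW_{CD}\,w=T_{CD}\Phi_D\,w\qquad\text{for all }w\in R_D.\tag{3}$$

**Definition 3.** The *corrected quotient* $\mathcal M$ contains the input and hidden nodes of $\widehat{\mathcal N}$, with their incoming weights and biases. For every hidden group $C$, it also contains $\rho_C$ *probes* with activation function $\sigma_C$, whose vector of values is denoted $v'_C$. The pre-activation of the probes of $C$, or of the output node $C$, is $\hat z_C\mathbf 1+u_C$, where

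$$u_C=\sum_D T_{CD}(v'_D-\hat v_D\mathbf 1)+\Phi_Cp_C.$$

These pre-activations are affine functions of the previous layer of $\mathcal M$. Thus $\mathcal M$ is an ordinary network with $h$ hidden layers, and

$$u_C=\sum_D T_{CD}\,\partial_D(u_D)+\Phi_Cp_C.\tag{4}$$

Its weights do not depend on the activation functions or on $X$.

*Example 1.* Let $\mathcal N(x)=\mathrm{ReLU}(x)+2\,\mathrm{ReLU}(x+0.1)-2\,\mathrm{ReLU}(0.9x)$. Grouping the three hidden nodes gives a $0.1$-bisimulation, with quotient $\mathrm{ReLU}(x)$. The defects are $(0,0,-0.1)^\top$ and $(0,0.1,0)^\top$. We can take $\Phi=(1,2,-2)/10$ and $T=10$, which gives

$$\mathcal M(x)=-9\,\mathrm{ReLU}(x)+10\,\mathrm{ReLU}(1.02x+0.02).$$

The quotient is wrong at every $x\ge0$, whereas $\mathcal M(x)=\mathcal N(x)$ outside $(-0.1,0)$.

We first relate the two networks over one linear step.

**Lemma 2.** *Let $w_D\in R_D$ and $g_D\in\mathbb R$ for all $D$, and let $w_C=\sum_Dg_DW_{CD}w_D+p_C$. Then $w_C\in R_C$ and*

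$$\Phi_Cw_C=\sum_Dg_DT_{CD}\Phi_Dw_D+\Phi_Cp_C.$$

*Proof.* Every summand of $w_C$ lies in $R_C$. The identity follows from (3). ∎

**Definition 4.** An input is *regular* if, at that input, $\sigma_C$ is affine on $[\hat z_C-\|y_C\|,\ \hat z_C+\|y_C\|]$ for every hidden group $C$.

For ReLU, Lemma 1 shows that $x\in X$ is regular whenever $|\hat z_C(x)|\ge\gamma$ for all hidden $C$. This condition can be checked on the reduced network alone.

**Theorem 1.** *We have $\mathcal M(x)=\mathcal N(x)$ at every regular input. The size of $\mathcal M$ is at most $12(d+4)(m+1)q^h$.*

*Proof.* Fix a regular input. We show by induction on the layer that $y_C\in R_C$ and $u_C=\Phi_Cy_C$. Input groups contribute nothing to the sums in (2) and (4). Suppose the claim holds for a hidden group $D$. Then $\|u_D\|\le\|y_D\|$, so regularity gives a single slope $g_D$ with

$$\partial_D(y_D)=g_Dy_D,\qquad \partial_D(u_D)=g_D\Phi_Dy_D.$$

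Equations (2) and (4), together with Lemma 2, give the claim for the next layer. At an output it reads $u_C=y_C$, as required.

We turn to the size. For hidden $C\in\mathcal P_i$,

$$\dim R_C\le(d+4)q^{i-1}-3,\qquad \dim O_C\le mq^{h-i}.$$

The first bound holds for $i=1$. It propagates because each further layer multiplies the bound by $q$ and adds $q+1$, and $-3q+q+1\le-3$. The second follows by backward induction.

Put $U=d+4$, $U'=m+1$ and $Z=UU'q^h$. The width $n_i$ of hidden layer $i$ of $\mathcal M$ is at most $\min\{Uq^i,U'q^{h+1-i}\}$. Hence the first and last layers of edges each contain at most $Z$ edges. For $2\le i\le h$,

$$n_{i-1}n_i\le Z\min\{\omega_i,\,1,\,q^2/\omega_i\},\qquad \omega_i=(U/U')\,q^{2i-1-h}.$$

The $\omega_i$ form a geometric sequence of ratio $q^2\ge4$. The minima with $\omega_i<1$ sum to at most $4/3$, as do those with $\omega_i\ge q^2$, and at most one index remains. So even a fully connected $\mathcal M$ has fewer than $6Z$ edges, and hence fewer than $6Z$ non-input nodes. ∎

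**Corollary 1.** *Let the activation functions be ReLU and $X=[0,1]^d$. Suppose that no hidden $\hat z_C$ vanishes on a non-empty open subset of $X$. Then $\mathcal M=\mathcal N$ outside a set of volume at most $\kappa\gamma$, where $\kappa$ depends only on $\widehat{\mathcal N}$. With one more layer of $4m$ nodes, we can also ensure a deviation of at most $2a\gamma$ on all of $X$.*

*Proof.* The cube is a finite union of full-dimensional polytopes, on each of which every hidden $\hat z_C$ is a non-zero affine function. For each such function $f$, the volume of $\{x\in X:|f(x)|\le\gamma\}$ is at most a constant times $\gamma$. Summing these constants gives $\kappa$.

For the last claim, output $\widehat{\mathcal N}+\operatorname{clip}(\mathcal M-\widehat{\mathcal N})$, where

$$\operatorname{clip}(t)=\mathrm{ReLU}(t+a\gamma)-\mathrm{ReLU}(t-a\gamma)-a\gamma .$$

Each output needs two nodes for clipping and two to pass on $\widehat{\mathcal N}$. By Lemma 1, clipping has no effect where $\mathcal M=\mathcal N$, and the deviation is always at most $2a\gamma$. ∎

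*Remark 1.* An exceptional set of volume proportional to δ is unavoidable. For $0<\delta\le1$, the network $\frac1n\sum_{j=0}^{n-1}\mathrm{ReLU}(x-j\delta/n)$ has a δ-bisimulation with one hidden group, and has $n$ different slopes on $[0,\delta]$. A ReLU network of size $E$ is made of at most $2^E$ affine functions. It therefore differs from this network on a set of length at least $\delta(1-2^E/n)$.

## 5 Higher-Order Corrections and Semantic Closeness

In this section, we fix $r\ge1$ and $\delta>0$. We assume that the activation functions have continuous derivatives of orders $1,\dots,r+1$, all bounded by $L$. This holds for tanh, sigmoid and softplus. We put $\varepsilon=(V+1)\delta$.

We expand the deviation in powers of the defects. Define $y_C(t)$ by (2) with $p_C$ replaced by $tp_C$. Then $y_C(0)=0$ and $y_C(1)=y_C$. Let $y_C^{[j]}$ be the $j$-th Taylor coefficient of $y_C(t)$ at $t=0$.

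**Lemma 3.** *There is a constant $c$, depending only on $B,L,h,r$, such that $\|y_C-\sum_{j=1}^ry_C^{[j]}\|\le c\,\varepsilon^{r+1}$ on $X$ for every group $C$.*

*Proof.* We show by induction on the layer that, for $1\le j\le r+1$ and $t\in[0,1]$, the $j$-th derivative of $y_C(t)$ has norm $O(\varepsilon^j)$, with a constant depending only on $B,L,h,r$.

By the chain rule, the $j$-th derivative of an entry of $\partial_D(y_D(t))$ is a sum of boundedly many terms. Each is a derivative of $\sigma_D$ times a product of derivatives of an entry of $y_D(t)$, whose orders add up to $j$. Each term is therefore $O(\varepsilon^j)$. The weighted sum in (2) multiplies this bound by at most $B$. The term $tp_C$ adds at most $\varepsilon$, and only for $j=1$. Taylor's theorem now gives the result. ∎

**Theorem 2.** *There is a network with $h$ hidden layers and the activation functions of $\mathcal N$ that deviates from $\mathcal N$ by at most $(c+1)\varepsilon^{r+1}$ on $X$. Its size is $O(q^{r(h-1)+1})$, where the implied constant depends only on $d,m,h,r$. For $r=1$, it can be taken to be a corrected quotient.*

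*Proof.* By Lemma 3, it suffices to approximate $\hat z_o+\sum_{j\le r}y_o^{[j]}$ arbitrarily well on $X$, for every output $o$, with networks of the stated size. We use a small parameter $\lambda>0$. Error terms in $\lambda$ are uniform on $X$, and their constants may depend on $\mathcal N$.

**The case $r=1$.** With $g_D=\sigma_D'(\hat z_D)$ for hidden $D$, we have $y_C^{[1]}=\sum_Dg_DW_{CD}y_D^{[1]}+p_C$. Replace $\Phi_C$ by $\lambda\Phi_C$ in every hidden group. Equation (3) continues to hold if we keep the matrices $T_{CD}$ between hidden groups and divide those entering the outputs by $\lambda$. Since $\partial_D(w)=g_Dw+O(\|w\|^2)$, induction using (4) and Lemma 2 gives

$$u_C=\lambda\Phi_Cy_C^{[1]}+O(\lambda^2)$$

in the hidden groups. Hence $u_o=y_o^{[1]}+O(\lambda)$.

**Spanning functions.** For general $r$, define lists $Y_{i,j}$ and $F_{i,j}$ of functions on $X$, for $1\le i\le h$ and $1\le j\le r$, starting from empty lists $F_{0,j}$.

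- $Y_{i,j}$ consists of $F_{i-1,j}$ and, if $j=1$, also of the constant $1$ and the functions $\hat v_D$ for $D\in\mathcal P_{i-1}$.
- $F_{i,j}$ consists of all products
$$\sigma_C^{(s)}(\hat z_C)\,f_1\cdots f_s,\qquad C\in\mathcal P_i,\quad f_l\in Y_{i,j_l},\quad j_1+\dots+j_s=j.\tag{5}$$

By induction using (2) and the chain rule, for $C\in\mathcal P_i$ the entries of $y_C^{[j]}$ lie in the real span of $Y_{i,j}$, and the entries of the $j$-th Taylor coefficient of $\partial_C(y_C(t))$ lie in the span of $F_{i,j}$. In particular, $y_o^{[j]}$ lies in the span of $F_{h,j}$. Counting inductively gives

$$|Y_{i,j}|=O(q^{j(i-1)}),\qquad |F_{i,j}|=O(q^{j(i-1)+1}).$$

**Computing a product.** We start from $\widehat{\mathcal N}$ and add nodes. Suppose that $\tilde f_1,\dots,\tilde f_s$ are affine functions of layer $i-1$ with $\tilde f_l=f_l+O(\lambda)$. Add to layer $i$ the $2^s$ nodes

$$\sigma_C\Big(\hat z_C+\lambda\sum_{l\in J}\tilde f_l\Big),\qquad J\subseteq\{1,\dots,s\}.$$

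By (1), their alternating sum divided by $\lambda^s$ equals the product (5) up to $O(\lambda)$.

In each layer $i<h$, we do this for every member of every $F_{i,j}$. Each new node has $O(q)$ incoming edges, since each factor is read from at most $2^r$ nodes. If $h\ge2$, these layers have total size $O(q^{r(h-2)+2})$. This is within the stated bound, as is the size of $\widehat{\mathcal N}$.

**The last hidden layer.** In the expansion of $y_o^{[j]}$, collect the terms that share $C$, the indices $j_1,\dots,j_s$, and the factors $f_1,\dots,f_{s-1}$. Each collection is a single product whose last factor is a linear combination of $Y_{h,j_s}$, so it can be computed as above.

For given indices there are $O(q^{1+(j-j_s)(h-1)})$ collections. Each needs $O(q^{j_s(h-1)})$ edges, including those that compute $\hat z_C$. Their total size is $O(q^{j(h-1)+1})$. Summing over the outputs and indices, and taking $\lambda$ small enough, completes the proof. ∎

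## 6 Minimization Algorithm

The ranks $\rho_C$ never exceed $|C|$, and they can be far below the bounds used in Theorem 1. We now compute the corrected quotient and show that these ranks are essentially the least possible numbers of nodes.

**Algorithm 1 (CorrectNN).** *Input:* $\mathcal N$, $\mathcal P$, $\widehat{\mathcal N}$. *Output:* a corrected quotient.

1. For $i=1,\dots,h$ and $C\in\mathcal P_i$, select a basis of $R_C$ among $\beta_C$, the $\Delta_{CD}$, and the vectors $W_{CD}w$ with $w$ in the basis of $R_D$.
2. For $i=h,\dots,1$ and $C\in\mathcal P_i$, select a basis of $O_C$ among the vectors $\psi W_{C'C}$ with $\psi$ in the basis of $O_{C'}$.
3. From the basis of each hidden $O_C$, select a maximal subset that is linearly independent on $R_C$. Scale its members to $\ell_1$-norm $1/2$ to obtain $\Phi_C$.
4. Solve (3) on the bases of the spaces $R_D$, and return the network of Definition 3.

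Like the quotients of [1], the result is valid whatever the activation functions are. We compare it with other reductions that have this property.

**Definition 5.** A *uniform reduction* is a network $\mathcal M'$ with $h$ hidden layers and the inputs and outputs of $\mathcal N$, in which each node of hidden layer $i$ is labelled by a group of $\mathcal P_i$. For every assignment of activation functions to the hidden groups, used in both networks, it must agree with $\mathcal N$ at all regular inputs.

**Theorem 3.** *On rational data, Algorithm 1 runs in polynomial time. It returns a uniform reduction with $\rho_C+1$ nodes labelled $C$. Every uniform reduction has at least $\rho_C$ nodes labelled $C$.*

*Proof.* Every selected basis vector is a product of at most $h$ factors, each a weight block or a defect. It therefore has polynomial bit length. The remaining work is Gaussian elimination. The output is a uniform reduction by Theorem 1.

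Let $\mathcal M'$ be any uniform reduction. Assign $\sigma_D(z)=g_Dz+c_D$ to each hidden group, so that every input is regular. For an input group $D$, write $c_D$ for its value. A *path* is a sequence $\pi=(C_j,\dots,C_l)$ of groups in consecutive layers. Let $W_\pi=W_{C_lC_{l-1}}\cdots W_{C_{j+1}C_j}$, which is the identity if $l=j$. The output $o$ of $\mathcal N$ equals

$$b_o+\sum_\pi(W_\pi\mathbf 1)\,c_{C_j}g_{C_{j+1}}\cdots g_{C_h}+\sum_\pi(W_\pi b_{C_j})\,g_{C_j}\cdots g_{C_h}.$$

Both sums range over paths ending in $o$, with $0\le j\le h$ in the first and $1\le j\le h$ in the second. The monomials are all distinct. The same expansion holds for $\mathcal M'$, with its own blocks. Since the two polynomials agree everywhere, their coefficients agree.

Fix a hidden group $C$. Form a matrix whose rows are the $W_\pi$ for paths from $C$ to an output. Form another whose columns are the vectors $W_\pi\mathbf 1$ and, for $j\ge1$, $W_\pi b_{C_j}$, for paths ending in $C$. Every entry of their product $H$ is one of the coefficients above. So $\mathcal M'$ yields the same $H$, and it has at least $\operatorname{rank}H$ nodes labelled $C$.

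The rows of the first matrix span $O_C$. Let $R_C^+$ be the column span of the second. It contains $\mathbf 1$, $b_C$ and every $W_{CD}\mathbf 1$, hence all defects of $C$. It also contains $W_{CD}R_D^+$ for hidden $D$. By induction $R_C\subseteq R_C^+$, so $\operatorname{rank}H\ge\rho_C$. ∎

*Remark 2.* The extra node can be necessary. The network $\sigma(x+\delta)-\sigma(x)$, with one group and $\delta>0$, has rank one. For $\sigma(z)=gz+c$ it computes $g\delta$. A reduction with one node would need output weight zero to be independent of $c$, and would then be independent of $g$.

## 7 Lower Bounds

We now fix the activation function of the given network and allow a much larger class of reduced networks. A *competitor* is any acyclic network, of any depth, with arbitrary real weights and skip connections. Its activation functions come from a fixed finite set of continuous definable functions. Throughout, $X=[0,1]^d$.

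We first show that the products used in Section 5 really occur as deviations. Let $\widehat{\mathcal N}$ be any network with $h$ hidden layers and activation function $\sigma$. A *track* is a sequence $\tau=(\xi,C_1,\dots,C_{h-1})$, where $\xi\in\{1,x_1,\dots,x_d\}$ and $C_i$ is a node in layer $i$. Put

$$f_\tau=\xi\prod_{i<h}\sigma'(\hat z_{C_i}).$$

Let $\mathcal G_r$ be the span of the functions $\sigma^{(r)}(\hat z_C)f_{\tau_1}\cdots f_{\tau_r}$, with $C$ in layer $h$. For ReLU we use only $r=1$, and set $\sigma'(0)=0$.

**Lemma 4.** *For every $G\in\mathcal G_r^m$ there are networks $\mathcal N_\delta$, for $0<\delta\le1$, with a common architecture and uniformly bounded weights, each having a δ-bisimulation with quotient $\widehat{\mathcal N}$. They satisfy*

$$\lim_{\delta\to0}\delta^{-r}\big(\mathcal N_\delta(x)-\widehat{\mathcal N}(x)\big)=G(x)$$

*whenever $\sigma$ is smooth near every hidden $\hat z_C(x)$.*

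*Proof.* We add nodes to $\widehat{\mathcal N}$ and assign a *signal* to each initial segment of a track. The signal of $(\xi)$ is $\delta\xi/r$. For a segment $(\xi,C_1,\dots,C_i)$, add a node to the group of $C_i$. Its pre-activation is $\hat z_{C_i}$ plus the signal of the preceding segment, and the new signal is its value minus $\hat v_{C_i}$. The signal $e_\tau$ of a whole track is then $(\delta/r)f_\tau+O(\delta^2)$.

For each spanning function, add to the group of $C$ the nodes $\sigma(\hat z_C+\sum_{l\in J}e_{\tau_l})$ for $J\subseteq\{1,\dots,r\}$. By (1), their alternating sum is $(\delta/r)^r$ times that function, up to $o(\delta^r)$. Add these alternating sums to the outputs, with $r^r$ times the corresponding coefficients of $G$. This gives the limit.

In layer $1$, each new weight or bias exceeds its counterpart in $\widehat{\mathcal N}$ by a number in $[0,\delta]$. In later layers, the added weights from any one group into a node sum to zero. Hence the groups form a δ-bisimulation with quotient $\widehat{\mathcal N}$. ∎

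Call a tuple $\bar x=(x^1,\dots,x^K)\in X^K$ *free* if evaluation at its points maps $\mathcal G_r$ onto $\mathbb R^K$. We next find quotients with many free tuples.

**Lemma 5.** *Consider either of the following cases:*

- *(a) $\sigma=\mathrm{ReLU}$, $r=1$ and $K=(d+1)\lceil q^h/3\rceil$;*
- *(b) $\sigma=\tanh$, $r\ge1$ and $K=q\binom{q+r-1}{r}^{h-1}$.*

*There are a network $\widehat{\mathcal N}$ with $q$ nodes per hidden layer and a number $\mu>0$ with the following properties. For almost every $x$, the function $\sigma$ is smooth near every hidden $\hat z_C(x)$. For every measurable $Y\subseteq X$ of volume at least $1/2$, the free tuples in $Y^K$ have measure at least $\mu$.*

*Proof.* Index the hidden nodes by $(i,j)$, with $1\le i\le h$ and $0\le j<q$. In both cases $\varphi_0=x_1$, and every output of $\widehat{\mathcal N}$ is the function $\varphi_h$ defined below.

**Case (a).** Put

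$$\hat z_{i,j}=q\varphi_{i-1}-j,\qquad \varphi_i=\hat v_{i,0}+2\sum_{j=1}^{q-1}(-1)^j\hat v_{i,j}.$$

The map $\varphi_{i-1}\mapsto\varphi_i$ sends each interval $[j/q,(j+1)/q]$ affinely onto $[0,1]$. Thus the $q^h$ slabs $l/q^h<x_1<(l+1)/q^h$ correspond bijectively to the sequences $(j_1,\dots,j_h)$ determined by $j_i<q\varphi_{i-1}<j_i+1$. No hidden pre-activation vanishes on a slab.

On the slab $(j_1,\dots,j_h)$, the product $\prod_i\sigma'(\hat z_{i,j'_i})$ is $1$ if $j'_i\le j_i$ for all $i$, and $0$ otherwise. The matrix of these values is a Kronecker power of an invertible triangular matrix. So, away from the slab boundaries, $\mathcal G_1$ contains every function that is affine on each slab.

A set $Y$ of volume at least $1/2$ fills at least a quarter of at least a third of the slabs. Choose $d+1$ points of $Y$ in each of $\lceil q^h/3\rceil$ such slabs. Almost surely the points in each slab are affinely independent, and the tuple is then free. We can take $\mu=(4q^h)^{-K}$.

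**Case (b).** Choose reals $\alpha_0,\dots,\alpha_{q-1}$ that are linearly independent over $\mathbb Q$. Put $\hat z_{i,j}=\alpha_j\varphi_{i-1}$ and $\varphi_i=\hat v_{i,0}$. These are analytic functions of $t=x_1$ that vanish at $0$.

We claim that the functions $\hat v_{l,j}$ with $l\le i$ are algebraically independent over $\mathbb C(t)$. Assume this for $i-1$. Then $\varphi_0,\dots,\varphi_{i-1}$ are linearly independent over $\mathbb C$. Hence the $iq$ series $2\hat z_{l,j}$ with $l\le i$ are linearly independent over $\mathbb Q$. These series, and their exponentials $(1+\hat v_{l,j})/(1-\hat v_{l,j})$, lie in the field generated over $\mathbb C(t)$ by the $iq$ functions $\hat v_{l,j}$. By Ax's theorem this field has transcendence degree at least $iq$, which proves the claim.

Every derivative of tanh is a non-constant polynomial in tanh. So the functions $\sigma'(\hat z_{i,j})$ for $i<h$, together with the $\sigma^{(r)}(\hat z_{h,j})$, are algebraically independent. Tracks with $\xi=1$ yield exactly $K$ distinct monomials in these functions, and these monomials are linearly independent. Their evaluation determinant is therefore a non-zero analytic function on $X^K$. Almost every tuple is free, and we can take $\mu=2^{-K}$. ∎

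**Theorem 4.** *In either case of Lemma 5, there are networks $\mathcal N_\delta$ as in Lemma 4 and a constant $\eta>0$ with the following property. For every $0<\delta<\eta$, every competitor $\mathcal M'$ of size less than $mK-1$ satisfies*

$$\|\mathcal M'(x)-\mathcal N_\delta(x)\|>\eta\,\delta^r$$

*on more than half of $X$.*

*Proof.* Take $\widehat{\mathcal N}$ from Lemma 5. For $\bar x\in X^K$, let $Z(\bar x)\subseteq\mathbb R^{mK}$ be the closure of the set of vectors

$$\Big(\theta\,\big(\mathcal M'(x^l)-\widehat{\mathcal N}(x^l)\big)\Big)_{l\le K},$$

where $\theta\in\mathbb R$ and $\mathcal M'$ is a competitor of size at most $mK-2$. There are finitely many architectures of this size. Each gives a definable map with at most $mK-1$ real arguments, including $\theta$. Hence $Z(\bar x)$ has measure zero.

Call a pair $(\bar x,G)\in X^K\times\mathcal G_r^m$ *bad* if $\bar x$ is free and $(G(x^l))_l\in Z(\bar x)$. The bad pairs form a Borel set, since the distance to $Z(\bar x)$ is an infimum over rational values of the parameters. For a free $\bar x$, evaluation is a linear surjection onto $\mathbb R^{mK}$, so almost no $G$ forms a bad pair with it. By Fubini's theorem, we can fix a $G$ that forms a bad pair with almost no $\bar x$. Let $\mathcal N_\delta$ be given by Lemma 4 for this $G$.

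Suppose that no $\eta$ works. Then there are $\delta_n<1/n$, competitors $\mathcal M'_n$ of size at most $mK-2$, and sets $Y_n$ of volume at least $1/2$, such that

$$\|\mathcal M'_n-\mathcal N_{\delta_n}\|\le\delta_n^r/n\qquad\text{on }Y_n.$$

The free tuples in each $Y_n^K$ have measure at least $\mu$. Since $X^K$ has finite measure, the free tuples that lie in infinitely many $Y_n^K$ also have measure at least $\mu$. For almost every such tuple, Lemma 4 gives, along the corresponding subsequence,

$$\delta_n^{-r}\big(\mathcal M'_n(x^l)-\widehat{\mathcal N}(x^l)\big)\longrightarrow G(x^l)\qquad\text{for all }l.$$

Thus $G$ forms a bad pair with a set of tuples of positive measure, a contradiction. ∎

In case (a), $mK\ge(d+1)mq^h/3$, which matches Theorem 1 up to an absolute constant. The quotient used there satisfies the hypothesis of Corollary 1. In case (b), $K\ge q^{r(h-1)+1}/(r!)^{h-1}$, which matches Theorem 2 for fixed $d,m,h,r$.

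## 8 Conclusions

We have determined the worst-case size needed to improve on a δ-bisimulation quotient as $\delta\to0$.

| Activation | Size | Sufficient for | Necessary for |
|---|---|---|---|
| ReLU | $\Theta(dmq^h)$ | equality on all regular inputs | deviation $o(\delta)$ on half of the inputs |
| tanh, with $d,m,h,r$ fixed | $\Theta(q^{r(h-1)+1})$ | uniform deviation $O(\delta^{r+1})$ | deviation $o(\delta^r)$ on half of the inputs |

For ReLU, exactness on most inputs thus costs no more, up to a constant factor, than any improvement in the order of the deviation.

The results take the δ-bisimulation as given and assume exact arithmetic. The reduced networks may have large weights. Two questions remain open: how the trade-off changes when the weights must stay bounded, and what accuracy is retained when a group receives fewer than $\rho_C$ probes.
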